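# A Concordant Majority Rule for Mendelian Randomization under Population Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mendelian randomization usually tolerates invalid instruments as long as they are a minority. Tang, He and Yang (2026) proposed a design for heterogeneous populations, with a guarantee against idiosyncratic pleiotropy whose average size vanishes. We determine how far this requirement can be relaxed when the variants are independent and their errors are normal with an unknown common covariance. The ordinary majority rule is false in this design. The causal effect is identified if more than half of the variants are both valid and act on the exposure in the same direction in the two populations. The fraction one half cannot be lowered, however the other variants are divided between invalid and discordant ones. When the rule holds with a margin, and the causal effect, error variances and average instrument strength are bounded, we obtain the minimax rate. The estimator allows direct effects of any size and adapts to their number. The ordinary rule fails even when the valid variants have bivariate normal effects. At cross-population correlation 0.5, an invalid fraction below 25% preserves identification, while 28.3% can hide the sign of a sufficiently small nonzero effect.

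## 1 Introduction

Mendelian randomization (MR) uses genetic variants (SNPs) as instruments for an exposure. Some SNPs are invalid because they affect the outcome directly. The standard protection is the majority rule: if more than half of the SNPs are relevant and valid, the causal effect is identified whatever the others do.

Two-sample MR also assumes that its samples share the same SNP–exposure effects. Tang, He and Yang (2026) remove this assumption. They take both the exposure association $\widehat\gamma_j^{\rm Ou}$ and the outcome association $\widehat\Gamma_j^{\rm Ou}$ from the outcome cohort. The errors of these two statistics have an unknown correlation. Their MR-Wald estimator avoids the resulting bias by using the exposure association $\widehat\gamma_j^{\rm Tr}$ from a second population as an instrument.

For idiosyncratic pleiotropy, their Theorem 2 studies a ratio of median regressions. It assumes that the direct effects of the $p$ SNPs satisfy $\|\alpha^*\|_1=o(p)$. Its consistency proof also treats sampling errors as negligible, although at bounded instrument strength they have the same order as the effects. One might hope that a better estimator would restore the full majority rule.

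We show that no estimator does, and we find the rule that replaces it. Call a SNP *concordant* if its exposure effects have the same sign in the two populations. In the normal model of Section 2, we prove three results.

1. A majority of SNPs that are both valid and concordant identifies the effect. In the worst case, a valid discordant SNP costs as much as an invalid one (Theorem 1).
2. Under a margin and boundedness conditions, the minimax error with an invalid fraction $\epsilon$ has order $p^{-1/2}+\epsilon/\sqrt{\log(e+p\epsilon^2)}$ (Theorem 2).
3. If valid SNPs have bivariate normal effects with correlation $r\in(0,1)$, the tolerable invalid fraction lies between two explicit functions of $r$. Both are below one half and vanish as $r\to0$ (Theorem 3).

### 1.1 Prior works and our contribution

The majority rule appears in Kang et al. (2016) and Bowden et al. (2016). Hartwig et al. (2017) and Guo et al. (2018) weakened it to a plurality rule. Recent extensions include Burman et al. (2026) and Mei et al. (2026). These identification arguments start from the noise-free SNP associations. At bounded strength, those can be recovered only in distribution, by removing the noise, and the answer depends on the noise covariance.

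Liu et al. (2026) and Mo and Zhao (2026) allow correlated errors but treat their covariance as given. Wang et al. (2026) transfer instruments across populations using individual data and valid instruments. We know of no earlier sharp tolerance for invalid instruments under heterogeneity with unknown error correlation.

Several ingredients are borrowed. Reiersøl (1950) showed that a normal latent regressor can be exchanged for normal noise, and our counterexamples build on this. The expression for the rate is the one that Kotekal and Gao (2024) obtained for a normal location with mean-shift outliers. Our rate lower bound reduces to their problem. We reprove it for a bounded parameter by moment matching, as in Lepski et al. (1999) and Cai and Low (2011). The estimator combines minimum distance (Wolfowitz, 1957) with the Fourier approach of Jin and Cai (2007) and Kotekal and Gao.

The new parts are the sharp rule, the proof that the location rate is attainable whenever the rule holds with a margin, and the construction for normal effects.

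### 1.2 Organization

Section 2 sets up the model. Section 3 presents the rule, the estimator and its rate. Section 4 treats normal effects, and Section 5 discusses the scope of the results. All proofs are in the supporting materials.

## 2 Preliminary

### 2.1 Notation

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, $\delta_x$ for a point mass, and $\mathrm i$ for the imaginary unit. We set $\operatorname{sgn}0=0$. Positive constants $c$ and $C$ may change between lines. They depend only on the numbers $q,\lambda,K$ introduced below.

### 2.2 Heterogeneity model

Let $Z_j,X_j,Y_j$ be $\widehat\gamma_j^{\rm Tr},\widehat\gamma_j^{\rm Ou},\widehat\Gamma_j^{\rm Ou}$, each divided by its standard error. Tang, He and Yang assume that the two standard errors in the outcome cohort are proportional across SNPs. Standardizing then multiplies the causal effect by a known constant, and we call the result $\beta$. We assume throughout:

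- **A1 (Means).** The mean of $(Z_j,X_j,Y_j)$ is $(a_j,b_j,\Gamma_j)$, where $\Gamma_j=\beta b_j+\alpha_j$.
- **A2 (Errors).** The triples are independent and normal. The variable $Z_j$ has variance one and is independent of $(X_j,Y_j)$, whose covariance is
$$\Sigma=\begin{pmatrix}1&\rho\\ \rho&1+\tau^2\end{pmatrix}.$$
The parameters $|\rho|<1$ and $\tau\ge0$ are unknown and common to all SNPs.

The term $\tau^2$ absorbs normal balanced pleiotropy with a common standardized variance. Thus $\alpha_j$ is the idiosyncratic direct effect, and SNP $j$ is *valid* if $\alpha_j=0$. Nonzero direct effects may depend on $(a_j,b_j)$ in any way.

Let $G$ be the empirical distribution of $(a_j,b_j,\alpha_j)$, and put $\theta=(\beta,\Sigma,G)$. Let $P_\theta$ be the law of $(Z,X,Y)$ for a SNP drawn from $G$. This definition makes sense for any probability measure $G$. We say that $\beta$ is *identified* in a class of such $\theta$ if $P_\theta$ determines $\beta$ within that class.

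### 2.3 Concordance

Fix $\lambda>0$ and $K\ge\lambda^2$. The SNPs that are valid and concordant with margin $\lambda$ form the set
$$\mathcal C_\lambda=\{\alpha=0,\ ab>0,\ |a|\ge\lambda,\ |b|\ge\lambda\}.$$
For statements about risk we impose
$$|\beta|\le1,\qquad \tau\le1,\qquad \int b^2\,dG\le K. \tag{1}$$
The last condition bounds the average instrument strength.

Let $\Theta(\epsilon,\zeta)$ consist of all $\theta$ that satisfy (1) and
$$G(\alpha\ne0)\le\epsilon,\qquad G(\{\alpha=0\}\setminus\mathcal C_\lambda)\le\zeta.$$
The minimax risk is
$$R_p(\epsilon,\zeta)=\inf_{\widehat\beta}\ \sup\ \mathbb E|\widehat\beta-\beta|,$$
where the supremum runs over configurations of $p$ SNPs with $\theta\in\Theta(\epsilon,\zeta)$.

## 3 Mendelian randomization with a concordant majority

### 3.1 Identification

**Theorem 1 (Concordant majority rule).** *Assume A1–A2.*

**a. Sufficiency.** *The effect $\beta$ is identified in the class of all $\theta$ with*
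$$G(\alpha=0,\ ab>0)>\tfrac12. \tag{2}$$

**b. Sharpness.** *Let $\epsilon,\zeta\ge0$ satisfy $\epsilon+\zeta>1/2$, and let $\lambda>0$. If $K$ is large enough in terms of these numbers, then $\Theta(\epsilon,\zeta)$ contains two points with opposite nonzero effects and the same $P_\theta$. Both have $\tau=0$. Moreover, $\liminf_{p\to\infty}R_p(\epsilon,\zeta)>0$.*

Part (a) needs no moment condition and no bound on $\beta$. For the idea, suppose that two explanations of the data have slopes $\beta_1<\beta_2$. Each must assign at least as much noise variance to its own residual $Y-\beta_iX$ as its rival does. At some intermediate slope $\bar\beta$, they therefore agree on the noise variance of $Y-\bar\beta X$. They then agree on the distribution of $\operatorname{sgn}(a)(\Gamma-\bar\beta b)$. But (2) makes this variable mostly negative under the first explanation and mostly positive under the second.

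**Remark 1.** The failure of the ordinary rule needs both heterogeneity and unknown dependence. Under homogeneity, (2) reduces to $G(\alpha=0,b\ne0)>1/2$. That weaker condition also suffices under arbitrary heterogeneity if $\rho$ is known (Section S.1.2).

**Remark 2.** Tang, He and Yang ask whether outcome associations from the treatment cohort would add robustness. They do not change the threshold in Theorem 1. Part (b) remains true if we also observe $Y_j'\sim N(\beta a_j+\alpha_j,1)$, with an unknown correlation with $Z_j$.

### 3.2 The estimator

Fix $q\in(1/2,1)$. Let $\Theta_q$ consist of all $\theta$ that satisfy (1) and $G(\mathcal C_\lambda)\ge q$. Choose $q_0\in(1/2,q)$ and $\nu\in(0,1)$ such that
$$q_0(1+\nu^2)>1. \tag{3}$$

We first build an observable substitute for $\operatorname{sgn}(a)$. Let $J$ be an even probability density whose Fourier transform is smooth and compactly supported, with $\int_{-\lambda}^{\lambda}J\ge(1+\nu)/2$. A rescaled square of the Fourier transform of an even bump function will do. Let $\widetilde J$ have Fourier transform $e^{u^2/2}\widehat J(u)$, and put
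$$w=\operatorname{sgn}*J,\qquad W=\operatorname{sgn}*\widetilde J.$$
Then $W$ is bounded and $\mathbb E W(Z_j)=w(a_j)$. The function $w$ is odd, satisfies $|w|\le1$, and is at least $\nu$ on $[\lambda,\infty)$.

For $k\in\{0,1\}$ and $\omega\in\mathbb R^2$, define
$$\widehat\varphi^k(\omega)=\frac1p\sum_{j=1}^pW(Z_j)^ke^{\mathrm i\omega\cdot(X_j,Y_j)},\qquad
\varphi_\theta^k(\omega)=e^{-\omega^{\mathsf T}\Sigma\omega/2}\int w(a)^ke^{\mathrm i\omega\cdot(b,\Gamma)}\,dG.$$
The first quantity is unbiased for the second. We compare them in the norm
$$\|\varphi\|^2=\sum_{k=0}^1\int|\varphi^k(\omega)|^2e^{-|\omega|^2}\,d\omega.$$
Let $\widehat\theta\in\Theta_q$ come within 1 of the infimum over $\Theta_q$ of
$$\sqrt p\,\|\widehat\varphi-\varphi_\theta\|+\{\sqrt p\,G(\alpha\ne0)\}^{1/2}. \tag{4}$$
Our estimator $\widehat\beta$ is the slope in $\widehat\theta$. The pairs $(\varphi_\theta,G(\alpha\neq0))$ lie in a separable metric space, so a measurable choice can be made from a countable dense subset.

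### 3.3 Theoretical guarantees

Put
$$\Psi_p(\epsilon)=\frac1{\sqrt p}+\frac{\epsilon}{\sqrt{\log(e+p\epsilon^2)}}.$$

**Theorem 2 (Minimax rate).** *Assume A1–A2, and fix $q\in(1/2,1)$, $\lambda>0$ and $K\ge\lambda^2$. The following hold for all $p\ge1$ and all $\epsilon,\zeta\ge0$ with $\epsilon+\zeta\le1-q$.*

**a. Upper bound.** *The estimator (4) satisfies $\mathbb E|\widehat\beta-\beta|\le C\Psi_p(\epsilon)$ throughout $\Theta(\epsilon,\zeta)$.*

**b. Lower bound.** *$R_p(\epsilon,\zeta)\ge c\Psi_p(\epsilon)$.*

The estimator uses $q,\lambda,K$, but not $\epsilon,\zeta,\rho$ or $\tau$. It is consistent for a fixed invalid fraction with direct effects of any size. In this class the rate $p^{-1/2}$ is attainable exactly when the number of invalid SNPs is $O(\sqrt p)$.

## 4 Pleiotropy under normal effect sizes

The example for Theorem 1(b) uses a group of SNPs whose effects are independent across populations. We now show that the ordinary rule also fails in the bivariate normal model used to study cross-population genetic correlation (Brown et al., 2016).

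Fix $\kappa_1,\kappa_2>0$ and $r\in(0,1)$. For $\epsilon<1$, let $\mathcal N(\epsilon)$ consist of all $\theta$ with two properties. First, $G(\alpha\ne0)\le\epsilon$. Second, given $\alpha=0$, the pair $(a,b)$ is centered normal with variances $\kappa_1,\kappa_2$ and correlation $r$. Define
$$\underline o(r)=\frac2\pi\arcsin r,\qquad \overline o(r)=1-2\sqrt{1-r^2}\,e^{r^2/2}\,\Phi(-r).$$

**Theorem 3 (Tolerance under normal effects).** *Assume A1–A2.*

**a. Identification.** *If $\epsilon/(1-\epsilon)<\underline o(r)$, then $\beta$ is identified in $\mathcal N(\epsilon)$.*

**b. Nonidentification.** *If $\epsilon/(1-\epsilon)\ge\overline o(r)$ and $0<\beta<1/\{\kappa_2(1-r^2)\}$, then $\mathcal N(\epsilon)$ contains two points with effects $\beta$ and $-\beta$ and the same $P_\theta$. Both have $\tau=0$. Under both, the ratio $\Gamma/b$ has no atoms among the invalid SNPs.*

Since $\overline o(r)<1$, the example has a strict valid majority for every $r<1$. It also satisfies the plurality rule in its strongest form, because no positive fraction of invalid SNPs agrees on any ratio. If $\Sigma$ were known, deconvolution would reveal $\beta$ as the only atom of $\Gamma/b$.

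The two bounds are close, as Table 1 shows.

**Table 1.** Bounds on the tolerable invalid fraction, rounded outward.

| Correlation $r$ | 0.2 | 0.5 | 0.8 | 0.95 |
|---|---|---|---|---|
| Identified below | 0.113 | 0.250 | 0.371 | 0.443 |
| Not identified from | 0.138 | 0.283 | 0.394 | 0.455 |

## 5 Discussion

Under A1–A2, heterogeneity and pleiotropy draw on a single budget: discordant and invalid SNPs together should make up less than half of the instruments. By Remark 1, reporting the error correlation $\rho$ with the summary statistics restores the ordinary majority rule.

The negative results are worst-case statements. They exhibit particular configurations, and the hidden effect shrinks as the instruments become stronger. The positive results rely on normal errors with a common covariance. We have not studied the computation of (4).

We do not settle the boundary $\epsilon+\zeta=1/2$, or the dependence of the constants on $q,\lambda,K$. The exact tolerance in the normal model, between the two bounds of Theorem 3, also remains open.

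# Supporting materials

Section S.1 proves Theorems 1 and 2. Section S.2 proves Theorem 3.

## S.1 Theoretical details

### S.1.1 A separation lemma

**Lemma 1.** *Let $\nu\in(0,1]$. Let $\Lambda_1,\Lambda_2$ be nonnegative measures of mass at most one on $[-1,1]\times\mathbb R^2$, with coordinates $(v,x,y)$. Suppose that*
$$m_1=\Lambda_1(y=0,\ v\operatorname{sgn}x\ge\nu)\quad\text{and}\quad m_2=\Lambda_2(x=0,\ v\operatorname{sgn}y\ge\nu)$$
*both exceed $1/(1+\nu)$. Put $F_i^k(s,t)=\int v^ke^{\mathrm i(sx+ty)}\,d\Lambda_i$. Then no real quadratic form $D(s,t)$ satisfies $F_1^k=e^DF_2^k$ for both $k=0$ and $k=1$.*

*Proof.* Suppose that $D$ does. For every $t$,
$$e^{t^2D(0,1)}\ge|F_1^0(0,t)|\ge2m_1-1>0.$$
Hence $D(0,1)\ge0$. Exchanging the two measures gives $D(1,0)\le0$.

By continuity, $D(h,h-1)=0$ for some $h\in[0,1]$. Then $D$ vanishes on the whole line spanned by $(h,h-1)$. By Fourier uniqueness, $v^k\Lambda_1$ and $v^k\Lambda_2$ have the same image under
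$$\ell=hx-(1-h)y.$$

If $h=1$, then $\Lambda_1(\ell\ne0)>1/2$ and $\Lambda_2(\ell=0)>1/2$. The common image for $k=0$ would have mass above one. The case $h=0$ is symmetric.

If $0<h<1$, then
$$\int v\operatorname{sgn}\ell\,d\Lambda_1\ge\nu m_1-(1-m_1)>0,\qquad
\int v\operatorname{sgn}\ell\,d\Lambda_2\le-\nu m_2+(1-m_2)<0.$$
This contradicts the equality of the images for $k=1$. ∎

### S.1.2 Proof of Theorem 1 (a) and Remark 1

For two points $\theta_1,\theta_2$ with $\beta_1\ne\beta_2$, introduce coordinates by
$$(b,\Gamma)=x(1,\beta_1)+y(1,\beta_2),\qquad s=\omega_1+\beta_1\omega_2,\qquad t=\omega_1+\beta_2\omega_2. \tag{S1}$$
Then $\omega\cdot(b,\Gamma)=sx+ty$. A valid SNP has $(x,y)=(b,0)$ under $\theta_1$ and $(x,y)=(0,b)$ under $\theta_2$. Put
$$D=\tfrac12\,\omega^{\mathsf T}(\Sigma_1-\Sigma_2)\omega.$$

If $P_{\theta_1}=P_{\theta_2}$, comparison of characteristic functions gives
$$\int e^{\mathrm iua}e^{\mathrm i(sx+ty)}\,dG_1=e^D\int e^{\mathrm iua}e^{\mathrm i(sx+ty)}\,dG_2$$
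for all $u,s,t$. By Fourier uniqueness in $a$, we may replace $e^{\mathrm iua}$ by any bounded measurable function of $a$. Let $\Lambda_i$ be the law of $(\operatorname{sgn}a,x,y)$ under $\theta_i$. If both points satisfy (2), this contradicts Lemma 1 with $\nu=1$. Part (a) follows.

For Remark 1, suppose instead that $\rho_1=\rho_2$ and $G_i(\alpha=0,b\ne0)>1/2$ for $i=1,2$. Then $D$ is a multiple of $(s-t)^2$. The first step of Lemma 1 still gives $D(1,0)\le0\le D(0,1)$, so $D=0$. The two laws of $(x,y)$ then coincide. Their common law gives mass above one half to each of two disjoint sets, which is impossible. ∎

### S.1.3 Proof of Theorem 1 (b) and Remark 2

Changing the sign of $Y$ changes $(\beta,\rho,\alpha)$ into $(-\beta,-\rho,-\alpha)$ and preserves all our classes. It therefore suffices to find a point with $\beta\ne0$ whose law is invariant under this change.

Suppose that $\zeta>0$. Put $(\epsilon',\zeta')=(\epsilon,\zeta)/\{2(\epsilon+\zeta)\}$. For $\sigma\ge1$, take
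$$\beta=\frac1{2\sigma^2},\qquad \rho=-\frac12,\qquad \tau=0.$$
Let $G$ mix the three groups below. Within each group, $a$ and $b$ are independent normal variables with variance $\sigma^2$.

| Probability | Mean of $a$ and of $b$ | $\alpha$ | Resulting mean of $Y$ |
|---|---|---|---|
| $2\zeta'$ | $0$ | $0$ | $0$ |
| $\epsilon'$ | $\sigma^2$ | $0$ | $1/2$ |
| $\epsilon'$ | $\sigma^2$ | $-1$ | $-1/2$ |

Within each group, $\operatorname{Cov}(X,Y)=\beta\sigma^2+\rho=0$. Thus $Z,X,Y$ are independent normal variables, with variances that do not depend on the group. Changing the sign of $Y$ exchanges the last two groups and leaves $P_\theta$ unchanged.

For Remark 2, give $(Z,Y')$ the error correlation $-1/2$ as well. All four statistics are then independent within groups. Their law is invariant under $(Y,Y')\mapsto(-Y,-Y')$.

The invalid fraction is $\epsilon'$, which is below $\epsilon$ unless both are zero. As $\sigma\to\infty$, the mass of $\{\alpha=0\}\setminus\mathcal C_\lambda$ tends to $\zeta'<\zeta$. Fix a large $\sigma$ and take $K>\int b^2\,dG$. Both points then belong to $\Theta(\epsilon,\zeta)$.

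If $\zeta=0$, then $\epsilon>1/2$. Take instead $a=b=\lambda$, $\beta=1$, independent unit-variance errors, and $\alpha\in\{0,-2\lambda\}$ with equal probabilities. The same symmetry holds.

Finally, draw the effects of $p$ SNPs independently under either point. The two resulting laws of the data are identical. By the law of large numbers, the drawn configuration lies in $\Theta(\epsilon,\zeta)$ with probability tending to one. Estimators may be restricted to $[-1,1]$, so the exceptional event contributes $o(1)$ to the risk. Hence $\liminf R_p(\epsilon,\zeta)\ge\beta>0$. ∎

### S.1.4 Proof of Theorem 2 (a)

For $\theta_1,\theta_2\in\Theta_q$, write
$$\delta=|\beta_1-\beta_2|\le2,\qquad \Delta=\|\varphi_{\theta_1}-\varphi_{\theta_2}\|.$$
When $\delta>0$, use the coordinates (S1) and the form $D$ of Section S.1.2. Let $\Lambda_i$ be the law of $(w(a),x,y)$ under $\theta_i$, and define $F_i^k$ as in Lemma 1. Then
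$$F_1^k-e^DF_2^k=e^{\omega^{\mathsf T}\Sigma_1\omega/2}(\varphi^k_{\theta_1}-\varphi^k_{\theta_2}).$$
Since $\operatorname{tr}\Sigma_1\le3$, for every $U>0$ we have
$$\sum_k\int_{|\omega|\le U}|F_1^k-e^DF_2^k|^2\,d\omega\le e^{4U^2}\Delta^2. \tag{S2}$$
Put $B=\{K/(q-q_0)\}^{1/2}\ge\lambda$. Markov's inequality gives
$$G_i(\mathcal C_\lambda\cap\{|b|\le B\})\ge q_0. \tag{S3}$$

We first make Lemma 1 quantitative.

**Lemma 2.** *If $\delta>0$, then $\Delta\ge e^{-C/\delta^2}$.*

*Proof.* Otherwise there is a sequence of pairs, indexed by $n$, with $\Delta<e^{-n/\delta^2}$.

On the square $|s|,|t|\le R$ we have $|\omega|^2\le20R^2/\delta^2$ and $ds\,dt=\delta\,d\omega$. By (S2), the $L^2$ norm of $F_1^k-e^DF_2^k$ on this square is at most
$$\sqrt2\,\exp\{(40R^2-n)/\delta^2\}.$$
This tends to zero for every $R$.

By (S3), $\Lambda_1$ gives mass at least $q_0$ to the compact set
$$\{y=0,\ \lambda\le|x|\le B,\ v\operatorname{sgn}x\ge\nu\}.$$
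The same holds for $\Lambda_2$ with $x$ and $y$ exchanged. Since $q_0>1/2$, there is a fixed disc about the origin on which $c\le|F_i^0|\le1$ for both $i$.

It follows that, for large $n$, $|D|\le C$ on at least half of this disc. The coefficients of $D$ are therefore bounded. If they were not, a normalized subsequence would converge to a nonzero quadratic form that vanishes on a set of positive area.

Pass to a subsequence along which $D$ converges and both $\Lambda_i$ converge vaguely. The limit measures have mass at most one. They retain mass at least $q_0$ on their respective compact sets.

For smooth compactly supported $h$, the integral $\int hF_i^k\,ds\,dt$ equals $\int v^k\widehat h(x,y)\,d\Lambda_i$. It converges because $\widehat h$ vanishes at infinity. Also, $e^D$ converges locally uniformly. Hence the limits satisfy $F_1^k=e^DF_2^k$ for $k=0,1$. By (3), $q_0>1/(1+\nu)$, so this contradicts Lemma 1. ∎

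The next lemma gives the sharp dependence on the invalid fraction.

**Lemma 3.** *If $G_i(\alpha\ne0)\le\epsilon$ for $i=1,2$, then for every $T\ge1$,*
$$\delta T\le CE,\qquad\text{where } E=\epsilon+e^{6T^2}\Delta.$$

*Proof.* Assume that $\beta_2=\beta_1+\delta$ with $\delta>0$. Choose $S\ge1$ so that $\widehat J$ is supported in $[-S,S]$. Put $s_0=\min\{1,1/(4\sqrt K)\}$. Let $\eta_0\le s_0$ be a small constant, to be fixed later. Constants in Steps 1–4 do not depend on $\eta_0$.

We claim that
$$E\le\tfrac12\eta_0^{5/2}\quad\Longrightarrow\quad\delta T\le2\eta_0^{-3/2}E. \tag{S4}$$
Suppose that the hypothesis holds and the conclusion fails.

**Step 1: choose one frequency.** Put $T'=\min(T,\eta_0/\delta)\ge\eta_0/2$. Consider
$$\omega=(s-\beta_1\omega_2,\ \omega_2),\qquad |s|\le S+1,\qquad T'/2\le\omega_2\le T'.$$
Here $|\omega|^2\le2(S+1)^2+3T^2$. By (S2), Fubini and Cauchy–Schwarz, some $\omega_2$ in this range satisfies
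$$\sum_k\int_{|s|\le S+1}|F_1^k-e^DF_2^k|\,ds\le CE/\sqrt{\eta_0}.$$
Fix this $\omega_2$ and put $\eta=\delta\omega_2$, so that $t=s+\eta$. Then
$$\eta_0\ge\eta\ge\tfrac12\min(\delta T,\eta_0)\ge\eta_0^{-3/2}E.$$
Thus the preceding integral and $\epsilon$ are both at most $C\eta_0\eta$. Below, $\approx$ means equality up to an error whose $L^1[-S-1,S+1]$ norm is at most $C\eta_0\eta$.

**Step 2: bound the noise factor.** Define
$$f_i(s)=\int_{\alpha=0}\cos(sb)\,dG_i,\qquad g_i(s)=\int_{\alpha=0}w(a)\sin(sb)\,dG_i.$$
These functions are $\sqrt K$-Lipschitz. The $f_i$ are even and the $g_i$ are odd. Up to errors of at most $\epsilon$ in each coordinate,
$$(\operatorname{Re}F_1^0,\operatorname{Im}F_1^1)=(f_1(s),g_1(s)),\qquad
(\operatorname{Re}F_2^0,\operatorname{Im}F_2^1)=(f_2(s+\eta),g_2(s+\eta)).$$

For $|s|\le2s_0$ and small $\eta_0$, we have $f_i(s)\ge7/8-\epsilon\ge3/4$. Hence $\operatorname{Re}F_i^0\in[1/2,1]$ for $|s|\le s_0$. By Step 1, $|F_1^0-e^DF_2^0|\le1/4$ on at least half of this interval, and there $e^D\in[1/4,5/2]$.

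The matrices $\Sigma_1,\Sigma_2$ have the same first diagonal entry, so $D=D_0+D_1s$ is affine in $s$. It follows that $|D_0|,|D_1|\le C$. Consequently, for $h=f$ and for $h=g$,
$$h_1(s)\approx e^{D_0+D_1s}h_2(s+\eta).$$
Replacing $s$ by $-s$ and using parity gives $h_1(s)\approx e^{D_0-D_1s}h_2(s-\eta)$. Therefore
$$h_2(s+\eta)\approx e^{-2D_1s}h_2(s-\eta). \tag{S5}$$

**Step 3: propagate from the origin.** Apply (S5) with $h=f$ on $[0,s_0]$. The Lipschitz bound and $f_2\ge3/4$ give
$$\int_0^{s_0}|e^{-2D_1s}-1|\,ds\le C\eta,$$
so $|D_1|\le C\eta$. With $h=g$, (S5) now yields, for $0\le u\le S$,
$$|g_2(u+2\eta)|\le(1+C\eta)|g_2(u)|+\xi(u),\qquad \xi\ge0,\qquad \int_0^S\xi\le C\eta_0\eta.$$

Let $I_n$ be the integral of $|g_2|$ over $[2n\eta,2(n+1)\eta]$. Since $g_2(0)=0$, we have $I_0\le C\eta^2$. Whenever $2n\eta\le S$, iteration gives
$$I_n\le(1+C\eta)^n\Big(I_0+\int_0^S\xi\Big)\le C\eta_0\eta.$$
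Summing over these $n$, we obtain
$$\int_0^S|g_2|\le C\eta_0. \tag{S6}$$

**Step 4: use concordance.** Put $\psi=(\operatorname{sgn}\cdot\mathbf 1_{[-2B,2B]})*J$. This function is odd, satisfies $|\psi|\le1$, and is at least $\nu$ on $[\lambda,B]$. Its Fourier transform is bounded and supported in $[-S,S]$. Hence $\psi(b)=\int_0^S\psi^*(s)\sin(sb)\,ds$ with $|\psi^*|\le C$. By (S3) and (3),
$$C\int_0^S|g_2|\ \ge\ \int_{\alpha=0}w(a)\psi(b)\,dG_2\ \ge\ \nu^2q_0-(1-q_0)>0.$$
This contradicts (S6) for small $\eta_0$. Fix such an $\eta_0$. Then (S4) holds.

**Step 5: the remaining case.** Suppose that $E>\eta_0^{5/2}/2$. If $\Delta\le e^{-T^2}$, Lemma 2 gives $\delta T\le C$, which is at most a constant times $E$. Otherwise $E\ge e^{5T^2}\ge2T\ge\delta T$. ∎

We now prove the theorem. The true $\theta$ belongs to $\Theta_q$. Put
$$u=\epsilon\sqrt p,\qquad V=\sqrt p\,\|\widehat\varphi-\varphi_\theta\|.$$
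The summands of $\widehat\varphi$ are independent and bounded, so $\mathbb EV^2\le C$. At $\widehat\theta$, the criterion (4) is at most $V+\sqrt u+1$. Therefore
$$\sqrt p\,\widehat G(\alpha\ne0)\le(V+\sqrt u+1)^2,\qquad
\sqrt p\,\|\varphi_{\widehat\theta}-\varphi_\theta\|\le2V+\sqrt u+1.$$

Apply Lemma 3 to $\theta$ and $\widehat\theta$, using the larger of their invalid fractions and $T^2=1+\frac1{12}\log(1+u)$. Since $e^{6T^2}=e^6\sqrt{1+u}$,
$$\mathbb E|\widehat\beta-\beta|\le\frac{C(1+u)}{T\sqrt p}\le C\Psi_p(\epsilon).\qquad∎$$

### S.1.5 Proof of Theorem 2 (b)

Take $a_j=b_j=\lambda$ and $\Sigma=I$. Only the variables $Y_j\sim N(\beta\lambda+\alpha_j,1)$ carry information. Comparing $\beta=0$ with $\beta=p^{-1/2}$ at $\alpha=0$ gives $R_p\ge c/\sqrt p$. We may therefore assume that $u=\epsilon\sqrt p$ exceeds a large constant.

Put
$$n=\lceil3\log(e+u^2)\rceil,\qquad L=\frac{\sqrt n}2,\qquad \mu=\frac{\min(\lambda,1/4)\,\epsilon}{\sqrt n}.$$
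Bernstein's inequality states that a polynomial $Q$ of degree at most $n$, bounded by one on $[-L,L]$, satisfies $|Q'(x)|\le n/\sqrt{L^2-x^2}$ for $|x|<L$. Since $\mu\le L/2$, it gives
$$|Q(\mu)-Q(0)|\le3\mu\sqrt n\le\epsilon.$$

By Hahn–Banach, there is a signed measure $H$ on $[-L,L]$, of total variation at most $\epsilon$, such that $\int Q\,dH=Q(\mu)-Q(0)$ for all polynomials of degree at most $n$. Its positive and negative parts have the same mass $m\le\epsilon/2$. The probability measures
$$\pi_0=\frac{\delta_0+H^+}{1+m},\qquad \pi_1=\frac{\delta_\mu+H^-}{1+m}$$
have equal moments through order $n$. For $k>n$, the difference $d_k$ of their $k$th moments satisfies $|d_k|\le2\epsilon L^k$.

We have $\pi_0*\phi\ge\phi/2$. The Hermite expansion of $\phi(\cdot-x)/\phi$ then gives
$$\chi^2(\pi_1*\phi\,\|\,\pi_0*\phi)\le2\sum_{k>n}\frac{d_k^2}{k!}\le8\epsilon^2\sum_{k>n}(e/4)^k\le C\epsilon^2e^{-n/3}\le\frac Cp.$$
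The two $p$-fold products have bounded Kullback–Leibler divergence, so their total variation distance is at most $1-c$.

Draw the means of the $Y_j$ independently from $\pi_0$ with $\beta=0$, or from $\pi_1$ with $\beta=\mu/\lambda$. In either case each SNP is invalid with probability at most $\epsilon/2$. By Chebyshev's inequality, the configuration leaves $\Theta(\epsilon,\zeta)$ with probability at most $2/(p\epsilon)\le2/u^2$. For large $u$, Le Cam's two-point argument gives $R_p\ge c\mu/\lambda$. Together with $R_p\ge c/\sqrt p$, this proves the claim. ∎

## S.2 Additional results for normal effect sizes

### S.2.1 Proof of Theorem 3 (a)

For a centered normal pair with correlation $r$, Sheppard's formula gives $\mathbb P(ab>0)=\{1+\underline o(r)\}/2$. Thus (2) holds whenever $(1-\epsilon)\{1+\underline o(r)\}>1$. This is the stated condition, and Theorem 1(a) applies. ∎

### S.2.2 Proof of Theorem 3 (b)

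As in Section S.1.3, we construct a law that is invariant under $Y\mapsto-Y$.

**Step 1: a symmetric transform.** For $m>0$, put $g_m=e^{-m^2/2-m}$. Writing $z=x-y$, define a measure on the $(x,y)$ plane by
$$\begin{aligned}
M_m={}&\phi(z-m)\,dz\,\delta_0(dy)\\
&+\{\phi(z+m)-g_m(1+m-mz)\phi(z)\}\,dz\,\delta_m(dy)\\
&+m\,g_m(z-1)^2\phi(z)\,e^{-2(y-m)}\mathbf 1\{y>m\}\,dz\,dy.
\end{aligned}$$
The second line is nonnegative, because
$$\phi(z+m)=g_m\phi(z)e^{m(1-z)}\ge g_m\phi(z)\{1+m(1-z)\}.$$

Let $s,t$ be purely imaginary, and use $sx+ty=sz+(s+t)y$. After multiplication by $e^{-s^2/2}$, the three lines contribute the following terms to $\int e^{sx+ty}\,dM_m$:
$$e^{ms},\qquad e^{mt}-g_me^{m(s+t)}(1+m-ms),\qquad mg_me^{m(s+t)}\,\frac{s^2-2s+2}{2-s-t}.$$
Since
$$s+\frac{s^2-2s+2}{2-s-t}=\frac{2-st}{2-s-t},$$
their sum is
$$A_m(s,t)=e^{ms}+e^{mt}-g_me^{m(s+t)}\Big\{1+m-m\,\frac{2-st}{2-s-t}\Big\}.$$
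This function is symmetric in $s$ and $t$. Setting $s=t=0$ shows that $M_m$ has total mass $2-g_m$. Exactly one unit of this mass lies on $y=0$.

**Step 2: the distribution of effects.** Put
$$\sigma^2=\kappa_2(1-r^2),\qquad \rho=-\beta\sigma^2,\qquad \tau=0,\qquad m(a)=\frac{r|a|}{\sqrt{\kappa_1(1-r^2)}}.$$
The restriction on $\beta$ ensures that $|\rho|<1$. Give $(a,x,y)$ the probability law proportional to $N(0,\kappa_1)(da)\,M_{m(a)}(dx,dy)$, and set
$$b=\sigma\operatorname{sgn}(a)(x+y),\qquad \Gamma=\beta\sigma\operatorname{sgn}(a)(x-y).$$

Then $\alpha=-2\beta\sigma\operatorname{sgn}(a)y$, so the valid SNPs are those with $y=0$. Among them,
$$a\sim N(0,\kappa_1),\qquad b\mid a\sim N\big(r\sqrt{\kappa_2/\kappa_1}\,a,\ \sigma^2\big),$$
as required. With $N$ standard normal, the ratio of invalid to valid mass is
$$1-\mathbb E\,g_{r|N|/\sqrt{1-r^2}}=1-\sqrt{1-r^2}\;\mathbb Ee^{-r|N|}=\overline o(r).$$
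The point therefore belongs to $\mathcal N(\epsilon)$.

Given $a$ and $y\ne0$, the variable $x$ has a density. The ratio $\Gamma/b=\beta(x-y)/(x+y)$ is injective in $x$, so it has no atoms among the invalid SNPs.

**Step 3: symmetry of the data.** Condition on $a$, and put
$$s=\mathrm i\sigma\operatorname{sgn}(a)(\omega_1+\beta\omega_2),\qquad t=\mathrm i\sigma\operatorname{sgn}(a)(\omega_1-\beta\omega_2).$$
The conditional characteristic function of $(X,Y)$ is
$$\frac{A_{m(a)}(s,t)}{2-g_{m(a)}}\exp\Big\{-\tfrac12(1+\sigma^2)\omega_1^2-\tfrac12(1+\beta^2\sigma^2)\omega_2^2\Big\}.$$
The cross term vanishes because $\rho+\beta\sigma^2=0$. Changing the sign of $\omega_2$ exchanges $s$ and $t$, so it leaves this expression unchanged.

Given $a$, the variable $Z$ is independent of $(X,Y)$. Hence $(Z,X,Y)$ and $(Z,X,-Y)$ have the same law. The point obtained by changing $(\beta,\rho,\alpha)$ into $(-\beta,-\rho,-\alpha)$ therefore has the same $P_\theta$ and all the stated properties. ∎
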